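# Noiseless Identifiability of Self-Dictionary Mixed-Norm Minimization via a Row Exchange

Claude

*Autonomous unpublished manuscript*

***Abstract*—Self-dictionary sparse optimization looks for a few columns of a data matrix whose convex hull contains all the others. Fu, Sidiropoulos and Ma established that its $\ell_q/\ell_1$ relaxation recovers the simplex-structured factor for every $q>1$, provided that the model is noiseless and separable, the mixing matrix has full column rank, and the data columns are distinct. Their argument derives a lower bound over the feasible set and must then identify every case of equality. In this note, we prove the same theorem, including $q=\infty$, by one local move: redistributing any nonzero non-vertex row over the vertex rows strictly lowers the cost. No global bound is needed. For distinct columns and $1<q\le\infty$, the same move identifies the vertices of the convex hull without any rank assumption.**

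***Index Terms*—Separable matrix factorization, self-dictionary sparse optimization, mixed norm, identifiability, spectra separation.**

## I. Introduction

Finding the vertices of a data cloud is a recurring task in signal processing. In hyperspectral imaging, the vertices are pixels that contain a single material. In power spectra separation, they are frequency bins occupied by a single emitter, and they reveal the mixing matrix [1]. One way to find them is to represent the data in terms of itself and to penalize the sum of the $\ell_q$ norms of the rows of the coefficient matrix.

The exactness of this convex criterion has been studied several times. Esser *et al.* [2, Sec. III-A] settled $q=\infty$ for a closely related program, by observing that a vertex can only be represented by itself. Their argument counts rows whose largest entry is one, and it does not cover finite $q$. Elhamifar, Sapiro and Vidal [3] stated vertex recovery for $q>1$, but without a proof, as noted in [1]. Fu, Sidiropoulos and Ma [1, Theorem 1] then treated every $q>1$ under a full-rank model. Theirs is the simplest argument for the whole range of $q$ that we know of. Related analyses address noise, a smoothed penalty, or a different objective [4]–[6].

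The argument in [1] has two stages. It first shows that the desired matrix is optimal, through a lower bound that holds at all feasible points. It then obtains uniqueness by describing when the underlying triangle inequalities are all tight. Only the second stage can use $q>1$, and its details are not given (see Remark 1).

*Contributions:* We replace both stages by a single exchange, whose effect is checked with the triangle inequality for two vectors. This gives a short and complete proof of [1, Theorem 1] under its original hypotheses. The exchange does not use the rank of the mixing matrix, so it also proves the vertex recovery statement of [3] for any matrix with distinct columns. Our contribution is the proof; the statements are due to [1] and [3]. Remark 2 credits the ingredients.

*Notation:* $\boldsymbol X_{m,:}$ and $\boldsymbol X_{:,n}$ are the $m$th row and the $n$th column of $\boldsymbol X$. We write $\boldsymbol e_k$ for the $k$th unit vector, $\mathbf 1$ for the all-one vector, and $\|\boldsymbol X\|_{q,1}=\sum_m\|\boldsymbol X_{m,:}\|_q$. Matrix inequalities are entrywise.

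## II. Self-Dictionary Matrix Factorization

### A. Signal Model

We use the normalized noiseless model of [1, (8)–(9)], with the bars dropped from the symbols:

$$
\boldsymbol G=\boldsymbol B\boldsymbol S,\qquad \boldsymbol S\ge \mathbf 0,\qquad \mathbf 1^T\boldsymbol S=\mathbf 1^T. \tag{1}
$$

Here $\boldsymbol G=[\boldsymbol g_1,\dots,\boldsymbol g_F]\in\mathbb R^{N\times F}$, $\boldsymbol B\in\mathbb R^{N\times K}$ and $\boldsymbol S\in\mathbb R^{K\times F}$. In spectra separation, $N$, $K$ and $F$ count the sensors, the sources and the frequency bins that carry power. After normalization, the separability assumption of [1] reads as follows.

**(A1)** For every $k\in\{1,\dots,K\}$, some index $f_k$ satisfies $\boldsymbol S_{:,f_k}=\boldsymbol e_k$.

Thus the columns of $\boldsymbol B$ occur in $\boldsymbol G$ at the positions $\Lambda=\{f_1,\dots,f_K\}$.

### B. The Mixed-Norm Criterion

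The convex program under study is

$$
\begin{aligned}
\min_{\boldsymbol C\in\mathbb R^{F\times F}}\quad & \|\boldsymbol C\|_{q,1}\\
\text{s.t.}\quad & \boldsymbol G=\boldsymbol G\boldsymbol C,\quad \mathbf 1^T\boldsymbol C=\mathbf 1^T,\quad \boldsymbol C\ge\mathbf 0 .
\end{aligned} \tag{2}
$$

Let $\boldsymbol C^\star$ be the matrix whose row $f_k$ is $\boldsymbol S_{k,:}$ for $k=1,\dots,K$, and whose other rows are zero. Both $\Lambda$ and $\boldsymbol S$ can be read from it, up to the ordering of the sources.

## III. Identifiability via a Row Exchange

### A. Proposed Approach

To see the idea, take $K=2$, $F=3$ and $\boldsymbol g_3=(\boldsymbol g_1+\boldsymbol g_2)/2$. Every use of $\boldsymbol g_3$ can be replaced by half of $\boldsymbol g_1$ and half of $\boldsymbol g_2$. For example,

$$
\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\end{bmatrix}
\ \longrightarrow\
\begin{bmatrix}1&0&1/2\\0&1&1/2\\0&0&0\end{bmatrix}.
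$$

The cost falls from $3$ to $\sqrt5$ when $q=2$, and from $3$ to $2$ when $q=\infty$. The same happens in general, because each vertex row has an entry equal to one in a position where the redistributed row is zero. This leads to the following result.

**Theorem 1** ([1, Theorem 1])**:** *Let $1<q\le\infty$. Suppose that (1) and (A1) hold, that $\operatorname{rank}(\boldsymbol B)=K$, and that the columns of $\boldsymbol G$ are distinct. Then $\boldsymbol C^\star$ is the unique optimal solution of Problem (2).*

Appendix A contains the proof. The only inequality it quotes is Minkowski's [7, Sec. 2.11]: if $1<q<\infty$ and $\boldsymbol u,\boldsymbol v$ are linearly independent real vectors, then $\|\boldsymbol u+\boldsymbol v\|_q<\|\boldsymbol u\|_q+\|\boldsymbol v\|_q$.

*Remark 1:* The proof in [1] cancels $\boldsymbol B$ to get $\boldsymbol S=\boldsymbol S\boldsymbol C$, deduces

$$
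\|\boldsymbol S_{k,:}\|_q\le\sum_{f=1}^F S_{k,f}\,\|\boldsymbol C_{f,:}\|_q,\qquad k=1,\dots,K, \tag{3}
$$

and sums over $k$. For uniqueness, it asserts that equality forces the rows outside $\Lambda$ to vanish, on the ground that no unit vector is repeated in $\boldsymbol S$. That ground is not sufficient by itself, since it also holds for $q=1$, where every feasible matrix gives equality. Nor can the inequalities be examined one at a time. For $\boldsymbol S=[\boldsymbol I_3,\ (1/2,1/2,0)^T]$ and $\boldsymbol C=\boldsymbol I_4$, inequality (3) is tight at $k=3$ for every $q$, although the fourth row of $\boldsymbol C$ is nonzero.

To complete that route, one combines the equality conditions of the $K$ inequalities, each with $F$ terms, and treats $q=\infty$, where those conditions are different. The exchange dispenses with the identity $\boldsymbol S=\boldsymbol S\boldsymbol C$, the bound (3), and the joint equality analysis. It never evaluates the cost of $\boldsymbol C^\star$, and it gives optimality and uniqueness together.

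*Remark 2:* The observation that a vertex represents only itself, and its use at $q=\infty$, come from Esser *et al.* [2]. The pairing of the triangle inequality with $\sum_k S_{k,f}=1$ is already in [1]. Moving weight from a mixed column to pure columns in order to contradict optimality appears in Pan *et al.* [6, Lemma 4], who modify one column of the coefficient matrix under an objective that depends on its diagonal. Here an entire row is moved, which suits the mixed norm.

### B. The Rank-Deficient Case

The exchange requires only that every data column be a convex combination of the vertices. It therefore applies beyond the full-rank model.

**Corollary 1** (cf. [3])**:** *Let $1<q\le\infty$, and let $\boldsymbol G$ be any real matrix with distinct columns. In every optimal solution of Problem (2), row $f$ is nonzero if and only if $\boldsymbol g_f$ is a vertex of $\operatorname{conv}\{\boldsymbol g_1,\dots,\boldsymbol g_F\}$.*

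The proof is in Appendix B. We have not been able to check whether the dissertation [8], which is related to [3], contains a proof of this statement.

*Remark 3:* Suppose that (1) and (A1) hold, the data columns are distinct, and no column of $\boldsymbol B$ is a convex combination of the others. By Corollary 1, Problem (2) with $q>1$ identifies $\Lambda$ even when there are more sources than sensors. The factor $\boldsymbol S$ need not be identifiable in that case, since a point of a polytope can have several representations by its vertices.

## IV. Conclusion

We gave a one-move proof that $\ell_q/\ell_1$ self-dictionary minimization, for $1<q\le\infty$, is exact on noiseless separable data with distinct columns and a mixing matrix of full column rank. The selection of the vertices follows from convexity alone. Once the vertices are known, the rank assumption serves only to determine the coefficients.

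## Appendix A
## Proof of Theorem 1

Relabel the indices so that $f_k=k$. The feasible set is compact and contains $\boldsymbol I$, so a minimizer exists. Let $\boldsymbol C$ be any minimizer, with rows $\boldsymbol c_1,\dots,\boldsymbol c_F$.

The columns of $\boldsymbol G$ are distinct points of the simplex whose vertices are $\boldsymbol g_1,\dots,\boldsymbol g_K$, the columns of $\boldsymbol B$. A vertex is not a convex combination of other points of the simplex, so the constraint $\boldsymbol g_k=\sum_f C_{f,k}\,\boldsymbol g_f$ forces

$$
\boldsymbol C_{:,k}=\boldsymbol e_k,\qquad k=1,\dots,K. \tag{4}
$$

Suppose that $\boldsymbol c_f\ne\mathbf 0$ for some $f>K$. *Set row $f$ to zero, and add $S_{k,f}\,\boldsymbol c_f$ to row $k$ for each $k\le K$.* The new matrix is feasible, because $S_{k,f}\ge0$, $\sum_k S_{k,f}=1$ and $\sum_k S_{k,f}\,\boldsymbol g_k=\boldsymbol g_f$. Whenever $S_{k,f}>0$, we have

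$$
\|\boldsymbol c_k+S_{k,f}\,\boldsymbol c_f\|_q<\|\boldsymbol c_k\|_q+S_{k,f}\,\|\boldsymbol c_f\|_q. \tag{5}
$$

For $q<\infty$, this is Minkowski's inequality: by (4), the nonzero vectors $\boldsymbol c_k$ and $\boldsymbol c_f$ have $k$th entries $1$ and $0$, so they are linearly independent. For $q=\infty$, feasibility bounds the left side by $1=\|\boldsymbol c_k\|_\infty$.

By (5), the cost of the first $K$ rows grows by less than $\sum_k S_{k,f}\|\boldsymbol c_f\|_q=\|\boldsymbol c_f\|_q$, which is the amount saved in row $f$. This contradicts optimality.

Hence only the first $K$ rows of $\boldsymbol C$ are nonzero, and $\boldsymbol B\boldsymbol C_{1:K,:}=\boldsymbol G\boldsymbol C=\boldsymbol B\boldsymbol S$. Since $\operatorname{rank}(\boldsymbol B)=K$, we get $\boldsymbol C_{1:K,:}=\boldsymbol S$, that is, $\boldsymbol C=\boldsymbol C^\star$. ∎

## Appendix B
## Proof of Corollary 1

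Label the vertices of the convex hull as $\boldsymbol g_1,\dots,\boldsymbol g_K$, and write each column as a convex combination $\boldsymbol g_f=\sum_{k}S_{k,f}\,\boldsymbol g_k$. Appendix A, without its last paragraph, applies word for word with the convex hull in place of the simplex. In any minimizer, the first $K$ rows are therefore nonzero by (4), and the others vanish by the exchange. ∎
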